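\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{Sharp conditions and rates for the convergence of\\ Point Process Learning to Takacs-Fiksel estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

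\begin{abstract}
Jansson and Cronie (2024) proved that a scaled sum of the prediction errors of Point Process Learning (PPL) converges in probability to the innovation used in Takacs-Fiksel estimation. They treated bounded models and test functions, a fixed window and two cross-validation regimes. They conjectured that boundedness can be relaxed and that generalised multinomial cross-validation is also admissible. We prove both conjectures and determine when, and how fast, the convergence takes place. For Monte-Carlo cross-validation of a finite process it suffices that one prediction error is well defined; we obtain almost sure convergence and the limit law of the error. For arbitrary schemes based on independent marking we give a necessary and sufficient condition for convergence, and the worst-case error up to constants. For locally stable Gibbs processes of finite range we prove a sharp mean square bound which is uniform in the window and requires no mixing assumption. It follows that the PPL and Takacs-Fiksel estimators are asymptotically equivalent however slowly the number of folds grows. This fails for the customary constant approximation of the PPL-weight, but holds for an explicit alternative.
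\end{abstract}

\section{Introduction}

Point Process Learning (PPL), due to Cronie et al.\ (2024), fits a Papangelou conditional intensity by thinning a point pattern into training and validation sets and measuring how well the former predict the latter. Its prediction errors resemble the innovations of Baddeley et al.\ (2005), whose zeros define Takacs-Fiksel estimators (Coeurjolly et al., 2012). Jansson and Cronie (2024, Theorems 2 and 3) made the resemblance precise. For a bounded conditional intensity and a bounded test function, they showed that a scaled sum of $k$ prediction errors tends in probability to the innovation in two cases: Monte-Carlo cross-validation with retention probability $k^{-1/2}$, and block cross-validation along nested partitions. They conjectured that weaker boundedness conditions suffice and that the result extends to generalised multinomial cross-validation. They also noted that their argument does not give almost sure convergence.

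The journal version of that work (Jansson Valter and Cronie, 2026) adds an empirical risk formulation and a conditional law of large numbers for conditionally independent thinnings. We know this version only through its abstract, so theorem numbers and hypotheses quoted below are those of the preprint. Large-sample properties of PPL are considered in the supplement to Cronie et al.\ (2024), and an estimating equation approach in Jansson (2024). To our knowledge, these works give no necessary conditions or sharp rates for the passage from PPL to Takacs-Fiksel estimation, and no error bound that is uniform in the window.

In Theorem~\ref{thm:MC} we remove the boundedness assumptions from the Monte-Carlo result, allow any retention probabilities with $p_k\to0$ and $kp_k\to\infty$, and find the bias and the limit law of the error. Theorem~\ref{thm:general} characterises the schemes for which convergence holds, and Proposition~\ref{prop:rate} gives the worst-case rate. This rate is $k^{-1/4}$ for $p_k=k^{-1/2}$, at best $k^{-1/3}$ for Monte-Carlo cross-validation, and $k^{-1}$ for multinomial cross-validation, which no scheme with $k$ folds can beat.

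The earlier proofs rely on each validation set eventually having very few points, which would force $k$ to grow with the size of the data. Theorem~\ref{thm:uniform} shows that this is unnecessary: relative to the square root of the window volume, the error is small uniformly in the window. The main obstacle is the conditional expectation in the PPL-weight, which is a non-local function of the training set. We handle it by observing that, given the training set, the validation set is a Gibbs process of low activity, even when the original process is in a phase transition regime. Theorem~\ref{thm:est} transfers the bound to the estimators.

Several ingredients are known. The conditional independence of Monte-Carlo folds is used by Cronie et al.\ (2024) and Jansson Valter and Cronie (2026). The law of the deleted points given a thinning is the splitting kernel (see Rafler, 2017). The variance formula for innovations appears in Baddeley et al.\ (2008) and Coeurjolly and Rubak (2013). Conditional centring as a substitute for mixing is taken from Jensen and K\"unsch (1994). Our Lemma~\ref{lem:decay} is a low-activity estimate in the tradition of Dobrushin (1968); see also Hofer-Temmel and Houdebert (2019). We prove the versions that we need.

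Section~\ref{s:prelim} sets up notation and Section~\ref{s:main} states the convergence results. Section~\ref{s:weights} treats estimators, computable weights and specific models. Section~\ref{s:disc} discusses the scope of the results, and the proofs are in Appendix~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

Let $\Sm$ be a complete separable metric space with a non-atomic, locally finite measure $|B|=\int_B\de u$. We write $b(u,r)$ for closed balls and $\mathbf N$ for the space of locally finite point patterns. All sets and functions are measurable, and $0\cdot\infty=0$.

\subsection{Conditional intensities}

Throughout, $X$ is a simple point process with Papangelou conditional intensity $\lambda_0:\Sm\times\mathbf N\to[0,\infty)$. This means that the GNZ formula (Georgii, 1976; Nguyen and Zessin, 1979)
\begin{equation}\label{e:GNZ}
\E\sum_{x\in X}F(x,X\setminus\{x\})=\int_\Sm\E[F(u,X)\lambda_0(u|X)]\de u
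\end{equation}
holds for all $F\ge0$. For $\z=\{v_1,\dots,v_j\}$ put $\lambda_0(\z|\y)=\prod_{l=1}^j\lambda_0(v_l|\y\cup\{v_1,\dots,v_{l-1}\})$, with $\lambda_0(\emptyset|\y)=1$. Let $\int\cdot\;\Pi_B(\mathrm d\z)$ stand for $\sum_{j\ge0}\frac1{j!}\int_{B^j}\cdot\de v_1\cdots\mathrm dv_j$. Iterating \eqref{e:GNZ} gives
\begin{equation}\label{e:GNZit}
\E\sum_{\z\subseteq X\cap B,\ \#\z<\infty}F(\z,X\setminus\z)=\E\int F(\z,X)\lambda_0(\z|X)\,\Pi_B(\mathrm d\z).
\end{equation}

\subsection{Cross-validation schemes}

Fix a bounded window $A\subseteq\Sm$ with $|A|>0$.

\begin{definition}
A \emph{scheme} with $k$ folds consists of constants $w_1,\dots,w_k\ge0$ and a probability kernel $Q$ from $\Sm$ to $\{0,1\}^k$. Given $X$, the points $x\in X$ receive independent marks $m(x)\sim Q(x,\cdot)$, and
\[
X_i^V=\{x\in X:m_i(x)=1\},\qquad X_i^T=X\setminus X_i^V .
\]
The retention probabilities $p_i(u)=Q(u,\{m:m_i=1\})$ are required to satisfy $\sum_iw_ip_i(u)=1$ for $u\in A$.
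\end{definition}

The coordinates of a mark may be arbitrarily dependent. In \emph{Monte-Carlo} cross-validation they are independent Bernoulli$(p)$ variables and $w_i=1/(kp)$. For $p=k^{-1/2}$ this gives $w_i=p$, the scaling of Jansson and Cronie (2024). In \emph{generalised multinomial} cross-validation $w_i=1$, and at most one coordinate of $m(u)$ equals one, exactly one if $u\in A$. Its special cases include \emph{multinomial} cross-validation, $p_i\equiv1/k$, and \emph{block} cross-validation, $p_i=\1_{A_i}$ for a partition $A_1,\dots,A_k$ of $A$.

Let $\breve X$ be the marked process. For a deterministic location $u$, we let $m(u)\sim Q(u,\cdot)$ be a further independent mark and write $\breve u=(u,m(u))$. By conditioning on $X$, \eqref{e:GNZ} and \eqref{e:GNZit} also hold for $\breve X$, with conditional intensity $\lambda_0(u|X)$ and reference measure $Q(u,\mathrm dm)\de u$. A scheme will enter our results through
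\[
W(u)=\sum_{i=1}^kw_im_i(u),\qquad C(u,v)=\sum_{i=1}^kw_im_i(u)m_i(v),\qquad c(u,v)=\E\, C(u,v),
\]
for $u\ne v$. Here $W(u)$ is the total weight with which a point at $u$ is validated, and $\E W(u)=1$ on $A$. The part of this weight that comes from folds in which $v$ is also held out is $C(u,v)$. Note that $c(u,v)=\sum_iw_ip_i(u)p_i(v)$.

\subsection{Prediction errors and innovations}

Let $\lambda=\lambda_\theta:\Sm\times\mathbf N\to[0,\infty)$ be a model, not necessarily equal to $\lambda_0$. Let $h=h_\theta$ be a real test function which does not depend on the scheme. The innovation and the $i$th prediction error are
\begin{align}
\I(A)&=\sum_{x\in X\cap A}h(x;X\setminus\{x\})-\int_Ah(u;X)\lambda(u|X)\de u,\notag\\
\I_i(A)&=\sum_{x\in X_i^V\cap A}h(x;X_i^T)-\int_Ah(u;X_i^T)\,p_i(u)\ell_i(u)\de u.\label{e:pred}
\end{align}
Here $p_i(u)\ell_i(u)$ is the PPL-weight multiplied by $\lambda(u|X_i^T)$. Until Section~\ref{s:weights} we use the \emph{exact weight} of Jansson and Cronie (2024), that is,
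\begin{equation}\label{e:exact}
\ell_i(u)=\E[\lambda(u|X)\mid X_i^T],
\end{equation}
computed from a regular conditional distribution under the true law of $X$. We study
\[
\bar\I(A)=\sum_{i=1}^kw_i\I_i(A),\qquad \Delta(A)=\bar\I(A)-\I(A).
\]
When the $w_i$ are equal, $\bar\I(A)^2$ is a constant multiple of the PPL loss $\mathcal L_3$ with all folds included. Replacing $A$ by its subsets, with the scheme unchanged, makes $\Delta$ a signed measure on $A$. Its total variation norm is denoted by $\|\Delta\|$.

\section{Convergence of PPL to Takacs-Fiksel estimation}\label{s:main}

We begin with Monte-Carlo cross-validation. For a finite process, the convergence holds as soon as the prediction errors exist. The proof is in Appendix~\ref{p:MC}.

\begin{theorem}\label{thm:MC}
Let $X$ be finite. Suppose that, for one constant retention probability $p_0\in(0,1)$, the integral in \eqref{e:pred} is a.s.\ absolutely convergent. Then so are the integrals in the innovation and in the prediction errors for every $p\le p_0$. Let $\Delta_k$ correspond to Monte-Carlo cross-validation with $k$ folds and retention probability $p_k\le p_0$, where $p_k\to0$ and $kp_k\to\infty$.
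\begin{enumerate}[(a)]
\item Almost surely,
\[
\Delta_k(A)=p_k\,\mu(X)+\frac{\zeta_k}{\sqrt{kp_k}}+O(p_k^2),
\]
where $\mu(X)$ is the finite variable in \eqref{e:mu} and, conditionally on $X$, $\zeta_k$ converges in distribution to a centred normal variable with variance
\[
\sigma^2(X)=\sum_{x\in X\cap A}h(x;X\setminus\{x\})^2.
\]
In particular, $\Delta_k(A)\to0$ in probability.
\item If $kp_k/\log k\to\infty$, then $\Delta_k(A)\to0$ a.s., whatever the joint law of the rounds for different $k$.
\end{enumerate}
\end{theorem}

For $p_k=k^{-1/2}$ the convergence is therefore almost sure, and $k^{1/4}\Delta_k(A)$ is conditionally asymptotically $N(0,\sigma^2(X))$. For $p_k=k^{-1/3}$, the conditional limit law of $k^{1/3}\Delta_k(A)$ is $N(\mu(X),\sigma^2(X))$.

We turn to general schemes and possibly infinite processes. Fix $o\in\Sm$, let $B_r=b(o,r)$, and consider the following conditions.
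\begin{enumerate}[({A}1)]
\item There is $\bar h$ such that $|h(u;\y)|\le\bar h(u;\x)$ for $\y\subseteq\x$, and
\[
\int_A\E[\bar h(u;X)\{\lambda_0(u|X)+\lambda(u|X)\}]\de u<\infty.
\]
\item There are $\eta_1,\eta_2,\dots$ such that $|h(u;\y)-h(u;\x)|\le\eta_r(u;\x)$ whenever $\x\cap B_r\subseteq\y\subseteq\x$, and $\eta_r(u;X)\to0$ a.s.\ for almost every $u\in A$.
\end{enumerate}
Condition (A2) is automatic if $X$ is finite or $h$ has finite range. The proof of Jansson and Cronie (2024, Theorem~2) uses finiteness, and some such condition is needed. Indeed, let $X$ be a unit-rate Poisson process on $\R^d$, let $\lambda\equiv1$, and let $h(u;\x)$ indicate that $\x$ has asymptotic density one. Every Monte-Carlo prediction error then vanishes, whereas $\I(A)=\#(X\cap A)-|A|$.

For a given scheme and a bounded set $B$, put
\[
\alpha=\int_A\E|W(u)-1|\de u,\qquad \chi(B)=\int_A\int_Bc(u,v)\de v\de u .
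\]

\begin{theorem}\label{thm:general}
For a sequence of schemes, indexed by $n$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\alpha_n\to0$, and $\chi_n(B)\to0$ for every bounded $B$.
\item $\E\|\Delta_n\|\to0$ for all $X$, $\lambda$ and $h$ satisfying (A1) and (A2).
\item $\Delta_n(A)\to0$ in probability whenever $X$ is a unit-rate Poisson process on a bounded set containing $A$, $\lambda=\lambda_0$, and $h$ takes values in $\{0,1\}$.
\end{enumerate}
For Monte-Carlo cross-validation, (i) holds if and only if $p\to0$ and $kp\to\infty$. For generalised multinomial cross-validation, it holds if and only if $\max_i\int_Ap_i(u)\de u\to0$.
\end{theorem}

The last sentence settles the conjecture on generalised multinomial cross-validation. Applied to the finite process $X\cap A$, it also gives the block result of Jansson and Cronie (2024, Theorem~3), without any nesting of the partitions. The same two quantities determine the rate. Theorem~\ref{thm:general} and the next result are proved in Appendix~\ref{p:general}.

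\begin{prop}\label{prop:rate}
Let $B\supseteq A$ be bounded and let $\beta\ge1$. For a given scheme, let $\mathcal E$ be the supremum of $\E|\Delta(A)|$ over all $X\subseteq B$, $\lambda$ and $h$ with $\lambda_0,\lambda\le\beta$ and $|h|\le1$. Then
\[
e^{-|B|}\max\{\alpha,\chi(B)\}\le\mathcal E\le\beta\alpha+5\beta^2\chi(B).
\]
With constants depending only on $|A|$, $|B|$ and $\beta$, it follows that
\begin{enumerate}[(a)]
\item $\mathcal E\asymp p+(1+kp)^{-1/2}$ for Monte-Carlo cross-validation;
\item $\mathcal E\asymp1/k$ for multinomial cross-validation and for blocks of equal measure;
\item $\mathcal E\gtrsim1/k$ for every scheme with $k$ folds.
\end{enumerate}
\end{prop}

These bounds deteriorate as the window grows. To obtain a uniform result, let $\Sm=\R^d$ with Lebesgue measure, fix $R>0$, and put $\omega=|b(0,R)|$ and $N_u(\x)=\#(\x\cap b(u,R))$. A function of $(u,\x)$ has \emph{range} $R$ if it depends on $\x$ only through $\x\cap b(u,R)$. We assume the following.
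\begin{enumerate}[({B}1)]
\item $\lambda_0$ has range $R$, is bounded by a constant $\beta$, and satisfies the usual compatibility relation $\lambda_0(u|\x)\lambda_0(v|\x\cup\{u\})=\lambda_0(v|\x)\lambda_0(u|\x\cup\{v\})$ for distinct $u,v\notin\x$.
\item $h$ has range $R$, and $|h(u;\x)|\le H^{1+N_u(\x)}$ for a constant $H\ge1$.
\end{enumerate}
Neither stationarity nor uniqueness of the Gibbs measure is assumed, and $\beta$ is arbitrary. Define
\begin{equation}\label{e:eps}
s(u)=\Var W(u)+\int_{b(u,R)}\E[C(u,v)^2]\de v,\qquad \eps^2=\frac1{|A|}\int_As(u)\de u .
\end{equation}

\begin{theorem}\label{thm:uniform}
Assume (B1), (B2) and $\lambda=\lambda_0$. There is a constant $K$, depending only on $d,R,\beta,H$, such that
\[
\E[\Delta(A)^2]\le K\,|A|\,\eps^2
\]
for every bounded $A$ and every scheme satisfying
\begin{equation}\label{e:small}
\beta\int_{b(u,2R)}p_i(v)\de v\le\frac12,\qquad u\in\R^d,\ i=1,\dots,k.
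\end{equation}
Conversely, if $X$ is a unit-rate Poisson process on $\R^d$, then for every $A$ and every scheme one of the test functions $h\equiv1$ and $h(u;\x)=N_u(\x)$ gives $\E[\Delta(A)^2]\ge|A|\eps^2/(7+6\omega)$.
\end{theorem}

The proof is in Appendix~\ref{p:uniform}. For Monte-Carlo cross-validation, $kpW(u)$ and $kpC(u,v)$ are binomial with success probabilities $p$ and $p^2$, so
\[
\eps^2=\frac{1-p}{kp}+\omega\Big(p^2+\frac{1-p^2}{k}\Big).
\]
For multinomial cross-validation $\eps^2=\omega/k$, and for blocks $\eps^2\le\max_i|A_i|$. None of these expressions involves $|A|$, while the innovation itself fluctuates on the scale $|A|^{1/2}$. Thus the approximation remains accurate when each validation set contains a large number of points.

\section{Estimators and PPL-weights for specific models}\label{s:weights}

\subsection{Equivalence of the estimators}

The exact weight is usually intractable. Besides \eqref{e:exact} we therefore consider
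\[
\ell_i(u)=\lambda(u|X_i^T)\quad\text{(\emph{constant weight})},\qquad
\ell_i(u)=\lambda(u|X)\quad\text{(\emph{full-pattern weight})}.
\]
The first is the approximation of the PPL-weight by $p_i(u)$ that Jansson and Cronie (2024) recommend. The second omits the conditional expectation in \eqref{e:exact}. It is related to their weight estimator, which averages ratios of conditional intensities over space and over auxiliary thinnings. It uses the validation points as well as the training points, and it is as easy to compute as the first.

Let $\Theta\subseteq\R^q$ be compact, let $\lambda_{\theta_0}=\lambda_0$ satisfy (B1) for some $\theta_0\in\Theta$, and let $h_\theta$ be vector-valued. For a function $f$ on $\Theta$, let $\|f\|_L$ be the sum of its supremum norm and its Lipschitz constant. Take any sequence of bounded windows $A_n$, growing or not, each with its own scheme. We make two assumptions.
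\begin{enumerate}[({C}1)]
\item $\lambda_\theta$ and $h_\theta$ have range $R$, and the maps $\theta\mapsto\lambda_\theta(u|\x)$ and $\theta\mapsto h_\theta(u;\x)$ have $\|\cdot\|_L$-norm at most $H^{1+N_u(\x)}$.
\item There are estimators $\widehat\theta_n\in\Theta$ and random $\kappa_n>0$ with $1/\kappa_n=O_P(1)$ such that, with probability tending to one,
\[
\I_{\widehat\theta_n}(A_n)=0\quad\text{and}\quad|\I_\theta(A_n)|\ge\kappa_n|A_n|\,|\theta-\widehat\theta_n|\quad\text{for all }\theta\in\Theta.
\]
\end{enumerate}
Condition (C2) concerns Takacs-Fiksel estimation alone. By the inverse function theorem, it holds in the usual situation where $\theta\mapsto|A_n|^{-1}\I_\theta(A_n)$ converges in probability in $C^1$ to a deterministic $\R^q$-valued map whose only zero is the interior point $\theta_0$, with invertible derivative there.

Put $\bar c(u)=\int_{b(u,R)}c(u,v)\de v$ and $\bar\chi=|A|^{-1}\int_A\bar c(u)\de u$. Thus $\bar\chi=\omega p$ for Monte-Carlo and $\bar\chi=\omega/k$ for multinomial cross-validation.

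\begin{theorem}\label{thm:est}
Assume (B1), (C1), (C2) and $\eps_n\to0$. Let $\widetilde\theta_n$ be a measurable minimiser of $|\bar\I_\theta(A_n)|$ over $\Theta$. Then
\[
\widetilde\theta_n-\widehat\theta_n=O_P\big(\eps_n|A_n|^{-1/2}\big)
\]
for the full-pattern weight, and also for the exact weight if \eqref{e:small} holds. For the constant weight,
\[
\widetilde\theta_n-\widehat\theta_n=O_P\big(\eps_n|A_n|^{-1/2}+\bar\chi_n\big).
\]
\end{theorem}

See Appendix~\ref{p:est} for the proof. With the first two weights, any limit law of $|A_n|^{1/2}(\widehat\theta_n-\theta_0)$ is shared by $|A_n|^{1/2}(\widetilde\theta_n-\theta_0)$. For multinomial cross-validation this requires only $k_n\to\infty$, at any speed.

\subsection{Specific models}

Homogeneous Poisson, hard-core, Strauss and Geyer saturation processes on $\R^d$ satisfy (B1), the last with twice its interaction radius as range. Consider the Strauss model $\lambda_\theta(u|\x)=\theta\gamma^{N_u(\x)}$, $u\notin\x$, with $0<\gamma<1$. Its Stoyan-Grabarnik test function $\theta^{-1}\gamma^{-N_u(\x)}$ and its pseudolikelihood test function $(1/\theta,N_u(\x)/\gamma)$ are unbounded, so the earlier theorems do not apply to them. Both satisfy (B2), and hence (A1) and (A2) by \eqref{e:moments}.

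The same model shows that the term $\bar\chi_n$ in Theorem~\ref{thm:est} cannot be removed. Let $\gamma$ and $R$ be known, and use $h\equiv1$ and multinomial cross-validation with the constant weight. The zeros of $\I_\theta(A)$ and $\bar\I_\theta(A)$ are
\[
\widehat\theta=\frac{\#(X\cap A)}{\int_A\gamma^{N_u(X)}\de u},\qquad
\widetilde\theta=\frac{\#(X\cap A)}{\int_Ak^{-1}\sum_i\gamma^{N_u(X_i^T)}\de u}.
\]
The second integrand is at least as large as the first, and exceeds it by $(1-\gamma)/k$ when $N_u(X)=1$. Hence, when $X\cap A\ne\emptyset$,
\[
\widehat\theta/\widetilde\theta-1\ge\frac{1-\gamma}{k}\cdot\frac{|\{u\in A:N_u(X)=1\}|}{|A|}.
\]
For a stationary ergodic Strauss process and growing cubes $A_n$, the last fraction tends to $\P(N_0(X)=1)>0$, and $\widehat\theta_n\to\theta_0>0$. Together with Theorem~\ref{thm:est}, this shows that $\widetilde\theta_n-\widehat\theta_n=o_P(|A_n|^{-1/2})$ if and only if $k_n/|A_n|^{1/2}\to\infty$. With $k$ fixed, $\widetilde\theta_n$ is inconsistent.

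\section{Discussion}\label{s:disc}

The convergence of PPL to Takacs-Fiksel estimation is governed by two properties of the scheme. Every point must be validated with total weight close to one, and two given points must rarely be held out together. Monte-Carlo cross-validation has to trade one property against the other. Multinomial cross-validation has the first exactly, which explains its better rate. Under the assumptions of Theorem~\ref{thm:est}, and with the exact or full-pattern weight, the loss $\mathcal L_3$ gives neither a first-order gain nor a first-order loss relative to Takacs-Fiksel estimation.

Our results concern the signed sum of the prediction errors. They say nothing about the losses $\mathcal L_1$ and $\mathcal L_2$, which average absolute or squared errors and which performed best in most of the simulations of Jansson and Cronie (2024). Theorems~\ref{thm:uniform} and~\ref{thm:est} also require a bounded conditional intensity of finite range, and (C1) excludes the estimation of interaction radii.

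\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baddeley, A., M{\o}ller, J. and Pakes, A.\,G. (2008). Properties of residuals for spatial point processes. \emph{Ann. Inst. Statist. Math.} 60, 627--649.
\item Baddeley, A., Turner, R., M{\o}ller, J. and Hazelton, M. (2005). Residual analysis for spatial point processes. \emph{J. R. Stat. Soc. B} 67, 617--666.
\item Coeurjolly, J.-F., Dereudre, D., Drouilhet, R. and Lavancier, F. (2012). Takacs-Fiksel method for stationary marked Gibbs point processes. \emph{Scand. J. Stat.} 39, 416--443.
\item Coeurjolly, J.-F. and Rubak, E. (2013). Fast covariance estimation for innovations computed from a spatial Gibbs point process. \emph{Scand. J. Stat.} 40, 669--684.
\item Cronie, O., Moradi, M. and Biscio, C.\,A.\,N. (2024). A cross-validation-based statistical theory for point processes. \emph{Biometrika} 111, 625--649.
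\item Dobrushin, R.\,L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.} 13, 197--224.
\item Georgii, H.-O. (1976). Canonical and grand canonical Gibbs states for continuum systems. \emph{Comm. Math. Phys.} 48, 31--51.
\item Hofer-Temmel, C. and Houdebert, P. (2019). Disagreement percolation for Gibbs ball models. \emph{Stochastic Process. Appl.} 129, 3922--3940.
\item Jansson, J. (2024). \emph{Statistical Properties of Point Process Learning for Gibbs Processes}. Licentiate thesis, Chalmers University of Technology.
\item Jansson, J. and Cronie, O. (2024). Comparison of Point Process Learning and its special case Takacs-Fiksel estimation. arXiv:2405.19523.
\item Jansson Valter, J. and Cronie, O. (2026). Takacs-Fiksel estimation as a special case of Point Process Learning. \emph{Spatial Statistics} 74, 100991.
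\item Jensen, J.\,L. and K\"unsch, H.\,R. (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Ann. Inst. Statist. Math.} 46, 475--486.
\item Nguyen, X.\,X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88, 105--115.
\item Rafler, M. (2017). General thinning characterizations of distributions and point processes. arXiv:1704.07573.
\end{list}}

\appendix
\section{Proofs}\label{s:proofs}

Write $G(u;\x)=h(u;\x)\lambda(u|\x)$ and $\Delta=\Delta^{(1)}-\Delta^{(2)}$. The measure $\Delta^{(1)}$ has an atom of mass $g(\breve x;\breve X\setminus\{\breve x\})$ at each $x\in X$, where
\begin{equation}\label{e:g}
g(\breve u;\breve X)=\1_A(u)\Big[\{W(u)-1\}h(u;X)+\sum_iw_im_i(u)\{h(u;X_i^T)-h(u;X)\}\Big].
\end{equation}
Since $\sum_iw_ip_i=1$ on $A$, the measure $\Delta^{(2)}$ has density
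\begin{equation}\label{e:dens}
\sum_iw_ip_i(u)\{h(u;X_i^T)\ell_i(u)-G(u;X)\},\qquad u\in A.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:MC}}\label{p:MC}

\subsubsection*{The compensator as a function of $p$}

For a split with constant retention probability $p$, \eqref{e:GNZit} gives
\begin{align*}
\E F(X^V,X^T)&=\E\sum_{\z\subseteq X}p^{\#\z}(1-p)^{\#(X\setminus\z)}F(\z,X\setminus\z)\\
&=\E\Big[(1-p)^{\#X}\int F(\z,X)p^{\#\z}\lambda_0(\z|X)\,\Pi_\Sm(\mathrm d\z)\Big].
\end{align*}
Put $\Gamma_p(\y)=\int p^{\#\z}\lambda_0(\z|\y)\Pi_\Sm(\mathrm d\z)\ge1$. It follows that $\Gamma_p(X^T)<\infty$ a.s., and that $X^V$ given $X^T=\y$ has law $p^{\#\z}\lambda_0(\z|\y)\Pi_\Sm(\mathrm d\z)/\Gamma_p(\y)$. The integral in \eqref{e:pred} therefore equals $pJ_p(X_i^T)$, where
\begin{equation}\label{e:J}
J_p(\y)=\frac1{\Gamma_p(\y)}\int\int_Ah(u;\y)\lambda(u|\y\cup\z)\de u\;p^{\#\z}\lambda_0(\z|\y)\,\Pi_\Sm(\mathrm d\z).
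\end{equation}

Call $\y$ \emph{good} if $\Gamma_{p_0}(\y)<\infty$ and the double integral in \eqref{e:J} converges absolutely at $p=p_0$. By assumption, the training set of a $p_0$-split is a.s.\ good. Given $X$, this training set equals each subset of $X$ with positive probability. Hence, almost surely, all subsets of $X$ are good.

For good $\y$, $J_p(\y)$ is a ratio of two power series in $p$ which converge absolutely on $[0,p_0]$, and the denominator is at least one. This proves the first assertion of the theorem, because $J_0(\y)=\int_AG(u;\y)\de u$. It also shows that $J_p(\y)$ is bounded on $[0,p_0]$ and that $J_p(\y)=J_0(\y)+pJ'(\y)+O(p^2)$, where
\[
J'(\y)=\int_\Sm\int_Ah(u;\y)\{\lambda(u|\y\cup\{v\})-\lambda(u|\y)\}\lambda_0(v|\y)\de u\de v .
\]

\subsubsection*{Conditional moments and limits}

Condition on $X=\x$, a finite pattern whose subsets are all good. Constants may now depend on $\x$. The variables $\I_i(A)$ are independent, identically distributed and bounded uniformly in $p\le p_0$. For a function $f$ on the subsets of a finite pattern $\y$, the training set $\y^T$ satisfies
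\[
\E f(\y^T)=f(\y)+p\sum_{y\in\y}\{f(\y\setminus\{y\})-f(\y)\}+O(p^2).
\]
Apply this to the terms of
\[
p^{-1}\E[\I_1(A)\mid X=\x]=\sum_{x\in\x\cap A}\E\, h\big(x;(\x\setminus\{x\})^T\big)-\E J_p(\x^T).
\]
We obtain $p^{-1}\E[\I_1(A)\mid X=\x]=\I(A)+p\mu(\x)+O(p^2)$, with
\begin{align}\label{e:mu}
\mu(\x)={}&\sum_{x\in\x\cap A}\ \sum_{y\in\x\setminus\{x\}}\{h(x;\x\setminus\{x,y\})-h(x;\x\setminus\{x\})\}\notag\\
&-\sum_{y\in\x}\{J_0(\x\setminus\{y\})-J_0(\x)\}-J'(\x).
\end{align}

If $X_1^V=\emptyset$, then $\I_1(A)=O(p)$. Each event $X_1^V=\{x\}$ has probability $p+O(p^2)$, and on it $\I_1(A)=\1_A(x)h(x;\x\setminus\{x\})+O(p)$. The remaining cases have probability $O(p^2)$. Thus $\Var(\I_1(A)\mid X=\x)=p\sigma^2(\x)+O(p^2)$.

Set $\zeta_k=(kp_k)^{-1/2}\sum_i\{\I_i(A)-\E[\I_i(A)\mid X]\}$. The expansion in (a) then holds. The terms of $\zeta_k$ are uniformly $O((kp_k)^{-1/2})$, and their variances sum to $\sigma^2(\x)+o(1)$. Lindeberg's theorem gives the normal limit, which is degenerate if $\sigma(\x)=0$.

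For each $t>0$, Bernstein's inequality gives $a=a(\x,t)>0$ such that
\[
\P\big(|\zeta_k|>t\sqrt{kp_k}\mid X=\x\big)\le2e^{-akp_k}.
\]
This is summable when $kp_k/\log k\to\infty$, so (b) follows from the Borel-Cantelli lemma.\qed

\subsection{Proofs of Theorem~\ref{thm:general} and Proposition~\ref{prop:rate}}\label{p:general}

\subsubsection*{Sufficiency}

Assume (i), (A1) and (A2). We suppress $n$ in $w_i$, $p_i$ and the folds. For $u\in A$ let
\[
\pi_{n,r}(u)=\sum_iw_ip_i(u)\P(X_i^V\cap B_r\ne\emptyset\mid X)\le\min\Big\{1,\sum_{y\in X\cap B_r}c_n(u,y)\Big\}.
\]
Let $\Omega_M$ be the event that $\lambda_0(y|X\setminus\{y\})\le M$ for all $y\in X\cap B_r$. By \eqref{e:GNZ},
\[
\int_A\E\pi_{n,r}(u)\de u\le|A|\P(\Omega_M^c)+M\chi_n(B_r).
\]
Since $X\cap B_r$ is finite, $\P(\Omega_M^c)\to0$ as $M\to\infty$. Hence $\pi_{n,r}\to0$ in $L^1(\mathrm du\otimes\P)$ for each $r$. With $\Lambda=\lambda_0(u|X)+\lambda(u|X)$, and with $\eta_r$ and $\bar h$ evaluated at $(u;X)$,
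\begin{align*}
e_n&:=\int_A\sum_iw_ip_i(u)\E\big[|h(u;X_i^T)-h(u;X)|\Lambda\big]\de u\\
&\le\int_A\E\big[\big(\min\{\eta_r,2\bar h\}+2\bar h\,\pi_{n,r}(u)\big)\Lambda\big]\de u .
\end{align*}
Letting $n\to\infty$ and then $r\to\infty$, dominated convergence gives $e_n\to0$.

By \eqref{e:g} and the marked GNZ formula,
\begin{equation}\label{e:D1}
\E\|\Delta_n^{(1)}\|\le\int_A\E|W_n(u)-1|\;\E[|h(u;X)|\lambda_0(u|X)]\de u+e_n .
\end{equation}
The factor $\E|W_n(u)-1|$ is at most $2$ and tends to zero in measure, so the right-hand side tends to zero.

For $\Delta_n^{(2)}$, let $f$ be a bounded function with $f(u;\x)=f(u;\x\cap B_r)$. Conditional expectation is a contraction in $L^1$, and it leaves $f(u;X_i^T)$ unchanged. Therefore
\begin{align*}
&\E|h(u;X_i^T)\ell_i(u)-G(u;X)|\\
&\quad\le\E\big[|h(u;X_i^T)-h(u;X)|\lambda(u|X)\big]+\E\big|\E[G(u;X)\mid X_i^T]-G(u;X)\big|\\
&\quad\le\E\big[|h(u;X_i^T)-h(u;X)|\lambda(u|X)\big]+2\E|G(u;X)-f(u;X_i^T)|.
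\end{align*}
Inserting this into \eqref{e:dens} yields
\[
\E\|\Delta_n^{(2)}\|\le e_n+2\int_A\E|G(u;X)-f(u;X)|\de u+4\|f\|_\infty\int_A\E\pi_{n,r}(u)\de u .
\]
The first and last terms tend to zero. The $\sigma$-algebras generated by $(u,\x\cap B_r)$ increase to the full $\sigma$-algebra of $A\times\mathbf N$, and $G$ is integrable by (A1). By martingale convergence and truncation, $r$ and $f$ can be chosen to make the middle term arbitrarily small. This proves (ii).

\subsubsection*{Necessity}

Clearly (ii) implies (iii). Let $X$ be a unit-rate Poisson process on a bounded set $B\supseteq A$, and let $\lambda=\lambda_0=\1_B$. We consider only the outcomes $X=\{v\}$, which have density $e^{-|B|}$ on $B$.

For $h\equiv1$, such an outcome gives $\Delta(A)=\1_A(v)\{W(v)-1\}$. Since $W\ge0$ has mean one on $A$, we have $\E|W-1|=2\E(1-W)_+\le2\E\min\{|W-1|,1\}$ there. Hence
\begin{equation}\label{e:low1}
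\E|\Delta(A)|\ge e^{-|B|}\alpha,\qquad\E\min\{|\Delta(A)|,1\}\ge e^{-|B|}\alpha/2 .
\end{equation}
For $h(u;\x)=\1\{\x\ne\emptyset\}$, put $P_i=\int_Ap_i(u)\de u$, so that $\sum_iw_iP_i=|A|$. On $X=\{v\}$ all sums over points vanish, and
\[
\Delta(A)=|A|-\sum_iw_i\{1-m_i(v)\}P_i=\sum_iw_im_i(v)P_i\in[0,|A|].
\]
The mean of this variable is $\int_Ac(u,v)\de u$, so
\begin{equation}\label{e:low2}
\E\min\{|\Delta(A)|,|A|\}\ge e^{-|B|}\chi(B).
\end{equation}
Since $\chi$ is monotone in $B$, \eqref{e:low1} and \eqref{e:low2} show that (iii) implies (i).

\subsubsection*{The particular schemes}

For Monte-Carlo cross-validation, $\chi(B)=p|A||B|$. The centred binomial variable $Y=kp\{W(u)-1\}$ has variance $v=kp(1-p)$ and $\E Y^4\le v+3v^2$. H\"older's inequality gives $\E|Y|\ge v^{3/2}(\E Y^4)^{-1/2}\ge v/\sqrt{1+3v}$. Consequently,
\begin{equation}\label{e:binom}
\frac{1-p}{\sqrt{1+3kp}}\le\frac{\alpha}{|A|}\le\min\{2,(kp)^{-1/2}\}.
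\end{equation}
For generalised multinomial cross-validation, $\alpha=0$ and $\chi(B)=\sum_iP_i\int_Bp_i(v)\de v$. Thus $\chi(A)\ge\max_iP_i^2$ and $\chi(B)\le|B|\max_iP_i$. This completes the proof of Theorem~\ref{thm:general}.\qed

\subsubsection*{Proof of Proposition~\ref{prop:rate}}

The lower bound follows from \eqref{e:low1} and \eqref{e:low2}. For the upper bound, let $q_i=\P(X_i^V\ne\emptyset)\le\beta\int_Bp_i(v)\de v$, so that $\int_A\sum_iw_ip_i(u)q_i\de u\le\beta\chi(B)$. By \eqref{e:g} and the marked GNZ formula, $\E\|\Delta^{(1)}\|\le\beta\alpha+2\beta^2\chi(B)$. Moreover,
\[
\E|h(u;X_i^T)\ell_i(u)-G(u;X)|\le\E|\lambda(u|X)-\lambda(u|X_i^T)|+\E|G(u;X_i^T)-G(u;X)|\le3\beta q_i,
\]
whence $\E\|\Delta^{(2)}\|\le3\beta^2\chi(B)$. Part (a) now follows from \eqref{e:binom}. In (b), $\alpha=0$ and $\chi(B)$ equals $|A||B|/k$ or $|A|^2/k$.

For (c), note that $|W(u)-1|\ge\frac12\sum_{i:w_i>2}w_im_i(u)$, because $W(u)>2$ whenever this sum is non-zero. So either $\alpha>|A|/4$, or $\sum_{i:w_i\le2}w_iP_i\ge|A|/2$. In the latter case the Cauchy-Schwarz inequality gives
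\[
|A|^2/4\le2k\sum_iw_iP_i^2=2k\chi(A)\le2k\chi(B).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{p:uniform}

Below, $K$ denotes constants depending only on $d,R,\beta,H$, and $N_u=N_u(X)$. For $t\ge1$ and $\phi\ge0$, \eqref{e:GNZit} with $F=(t-1)^{\#\z}$, followed by \eqref{e:GNZ}, gives
\begin{equation}\label{e:moments}
\E t^{N_u}\le e^{(t-1)\beta\omega},\qquad
\E\Big[t^{N_u}\sum_{y\in X\cap b(u,R)}\phi(y)\Big]\le\beta te^{(t-1)\beta\omega}\int_{b(u,R)}\phi(v)\de v .
\end{equation}
Polynomial factors in $N_u$ are absorbed by enlarging $t$. We also use that $\bar c(u)^2\le\omega s(u)$, by the Cauchy-Schwarz inequality.

With $g$ as in \eqref{e:g}, we have $\Delta(A)=\delta(g)+\mathcal R$, where
\begin{align*}
\delta(g)&=\sum_{\breve x\in\breve X}g(\breve x;\breve X\setminus\{\breve x\})-\int_A\int g((u,m);\breve X)\,Q(u,\mathrm dm)\,\lambda_0(u|X)\de u,\\
\mathcal R&=\int_A\sum_iw_ip_i(u)h(u;X_i^T)\{\lambda_0(u|X)-\ell_i(u)\}\de u .
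\end{align*}

\subsubsection*{The bound on $\delta(g)$}

Write $g_u=g(\breve u;\breve X)$, $g_u^v=g(\breve u;\breve X\cup\{\breve v\})$, $\lambda_u=\lambda_0(u|X)$ and $\lambda_u^v=\lambda_0(u|X\cup\{v\})$. Expand $\delta(g)^2$, and apply the marked GNZ formula twice to the off-diagonal double sum and once to each single sum. All terms are integrable by \eqref{e:moments}, and we get
\begin{equation}\label{e:var}
\E\delta(g)^2=\int\E[g_u^2\lambda_u]\de u+\iint\E\big[\lambda_u\big(g_u^vg_v^u\lambda_v^u-2g_ug_v^u\lambda_v^u+g_ug_v\lambda_v\big)\big]\de u\de v .
\end{equation}
Both $g$ and $\lambda_0$ have range $R$, so the last integrand vanishes for $|u-v|>R$. Using $2|ab|\le a^2+b^2$ and symmetry in $u$ and $v$,
\begin{equation}\label{e:varbound}
\E\delta(g)^2\le(\beta+2\beta^2\omega)\int_A\E g_u^2\de u+2\beta^2\int_A\int_{b(u,R)}\E(g_u^v)^2\de v\de u .
\end{equation}

The difference $h(u;X_i^T)-h(u;X)$ vanishes unless $m_i(y)=1$ for some $y\in X\cap b(u,R)$. Hence
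\begin{equation}\label{e:gbound}
|g_u|\le H^{1+N_u}\Big\{|W(u)-1|+2\sum_{y\in X\cap b(u,R)}C(u,y)\Big\}.
\end{equation}
By the Cauchy-Schwarz inequality,
\[
g_u^2\le(1+4N_u)H^{2+2N_u}\Big[\{W(u)-1\}^2+\sum_{y\in X\cap b(u,R)}C(u,y)^2\Big].
\]
Averaging over the marks given $X$ and applying \eqref{e:moments}, we find $\E g_u^2\le Ks(u)$. Adding the point $\breve v$ increases $N_u$ by one and adds the term $C(u,v)^2$, so $\E(g_u^v)^2\le K\{s(u)+\E C(u,v)^2\}$. By \eqref{e:varbound},
\begin{equation}\label{e:delta}
\E\delta(g)^2\le K|A|\eps^2 .
\end{equation}
This step did not use \eqref{e:small}.

\subsubsection*{Decay of the influence of boundary conditions}

Let $p:\R^d\to[0,1]$ and $\nu(\mathrm dv)=\beta p(v)\de v$. For bounded $B$ and $\y\in\mathbf N$, define the probability measure
\[
\gamma_B(\mathrm d\z|\y)\ \propto\ \lambda_0(\z|\y)\prod_{v\in\z}p(v)\;\Pi_B(\mathrm d\z).
\]
Its normalising constant lies in $[1,e^{\nu(B)}]$, so $\gamma_B(\z\ne\emptyset|\y)\le\nu(B)$. By (B1), $\lambda_0(\z_1\cup\z_2|\y)=\lambda_0(\z_1|\y)\lambda_0(\z_2|\y\cup\z_1)$ for disjoint patterns. Hence, if $Z\sim\gamma_B(\cdot|\y)$, then for any set $D$,
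\begin{equation}\label{e:consist}
Z\cap D\ \text{ given }\ Z\setminus D\ \text{ has law }\ \gamma_{B\cap D}\big(\cdot\,|\y\cup(Z\setminus D)\big).
\end{equation}
The total variation distance between two laws is the largest difference between the probabilities that they assign to an event.

\begin{lemma}\label{lem:decay}
Suppose that $\nu(b(v,2R))\le1/2$ for all $v$. Let $j\ge0$, $U=b(u,(2j+1)R)$ and $\y\cap U=\y'\cap U$. Then the laws of $Z\cap b(u,R)$ under $\gamma_U(\cdot|\y)$ and $\gamma_U(\cdot|\y')$ are within total variation distance $2^{-j}\nu(b(u,R))$.
\end{lemma}

\begin{proof}
For $D\subseteq U$, let $\tau(D)$ be the supremum of the distance between the laws of $Z\cap D$ under $\gamma_B(\cdot|\y)$ and $\gamma_B(\cdot|\y')$, taken over all $B\subseteq U$ and all $\y,\y'$ that agree on $U$. We use three properties of $\tau$.

First, $\tau(D_1\cup D_2)\le\tau(D_1)+\tau(D_2)$ for disjoint sets. Indeed, given $Z\cap D_1=\z_1$, the laws of the remaining points are $\gamma_{B\setminus D_1}(\cdot|\y\cup\z_1)$ and $\gamma_{B\setminus D_1}(\cdot|\y'\cup\z_1)$, and these boundary conditions again agree on $U$.

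Second, $\tau(D)\le\nu(D)$. By passing to complements, it suffices to compare the probabilities of $\{Z\cap D\in E\}$ for sets $E$ of non-empty patterns. By \eqref{e:consist}, the conditional probability of such an event given $Z\setminus D$ lies in $[0,\nu(D)]$.

Third, $\tau(D)\le\nu(D)\tau(D')$ if $\bigcup_{v\in D}b(v,R)\subseteq D'\subseteq U$. Since $\lambda_0$ has range $R$, the conditional probability just mentioned is a function of $Z\cap D'$. This function is the same for $\y$ and $\y'$, and it takes values in $[0,\nu(D)]$.

We claim that $\tau(D)\le2^{-l}\nu(D)$ for all $D\subseteq b(u,(2(j-l)+1)R)$ and $l=0,\dots,j$. The case $l=0$ is the second property. Suppose the claim holds for some $l<j$, and let $D\subseteq b(u,(2(j-l)-1)R)$. Split $D$ into finitely many non-empty sets $D_a$ of diameter at most $R$, and choose $v_a\in D_a$. The third property and the induction hypothesis, both applied with $D'=b(v_a,2R)$, give
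\[
\tau(D_a)\le\nu(D_a)\,2^{-l}\nu(b(v_a,2R))\le2^{-l-1}\nu(D_a).
\]
Summing over $a$ proves the claim. The lemma is the case $l=j$.
\end{proof}

\subsubsection*{The bound on $\mathcal R$}

Let $\gamma^i$ and $\nu_i$ be the objects above for $p=p_i$. By \eqref{e:small}, Lemma~\ref{lem:decay} applies to them. For bounded $U$, let $\breve U=\{(v,m):v\in U,\ m_i=1\}$ and $\G_i(U)=\sigma(\breve X\setminus\breve U)$. Both $X_i^T$ and the restriction of $\breve X$ to locations outside $U$ are $\G_i(U)$-measurable. The marked version of \eqref{e:GNZit} gives, for $F_1,F_2\ge0$,
\begin{multline*}
\E[F_1(X_i^V\cap U)F_2(\breve X\setminus\breve U)]\\
=\E\Big[\1\{\breve X\cap\breve U=\emptyset\}F_2(\breve X)\int F_1(\z)\lambda_0(\z|X)\prod_{v\in\z}p_i(v)\,\Pi_U(\mathrm d\z)\Big].
\end{multline*}
Thus $X_i^V\cap U$, given $\G_i(U)$, has law $\gamma^i_U(\cdot\,|X\setminus(X_i^V\cap U))$.

Fix $u$ and let $U_j=b(u,(2j+1)R)$. Set $\ell_{i,-1}(u)=\lambda_0(u|X)$ and, for $j\ge0$,
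\[
\ell_{i,j}(u)=\E[\lambda_0(u|X)\mid\G_i(U_j)]=\int\lambda_0(u|X_i^T\cup\z)\,\gamma^i_{U_j}\big(\mathrm d\z\,|X\setminus(X_i^V\cap U_j)\big).
\]
This variable depends only on the marked points in $b(u,(2j+2)R)$.

Let $\ell^\circ_{i,j}(u)$ be the same integral with boundary condition $X_i^T$. The two boundary conditions agree on $U_j$. The integrand lies in $[0,\beta]$ and depends on $\z$ only through $\z\cap b(u,R)$. So Lemma~\ref{lem:decay} gives
\[
|\ell_{i,j}(u)-\ell^\circ_{i,j}(u)|\le2^{-j}\beta\nu_i(b(u,R)).
\]
Now $\ell^\circ_{i,j}(u)$ is a function of $X_i^T$, and $\E[\ell_{i,j}(u)\mid X_i^T]=\ell_i(u)$. The same bound therefore holds for $|\ell_i(u)-\ell^\circ_{i,j}(u)|$, and
\begin{equation}\label{e:geom}
|\ell_{i,j}(u)-\ell_i(u)|\le2^{1-j}\beta\nu_i(b(u,R))\quad\text{a.s.},\qquad j\ge0 .
\end{equation}
Consequently $\mathcal R=\sum_{j\ge0}\int_AY_j(u)\de u$, with convergence in $L^2$, where
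\[
Y_j(u)=\sum_iw_ip_i(u)h(u;X_i^T)\{\ell_{i,j-1}(u)-\ell_{i,j}(u)\}.
\]

By the tower property, the $i$th term of $Y_j(u)$ has conditional mean zero given $\G_i(U_j)$. If $|u-v|>(4j+3)R$, then $Y_j(v)$ depends only on marked points outside $U_j$, so it is $\G_i(U_j)$-measurable for every $i$. Hence $\E[Y_j(u)Y_j(v)]=0$ for such $u$ and $v$, and
\begin{equation}\label{e:orth}
\E\Big(\int_AY_j(u)\de u\Big)^2\le(4j+3)^d\omega\int_A\E Y_j(u)^2\de u .
\end{equation}

Note that $\sum_iw_ip_i(u)\nu_i(b(u,R))=\beta\bar c(u)$. For $j\ge1$, \eqref{e:geom} therefore gives $|Y_j(u)|\le6\cdot2^{-j}\beta^2H^{1+N_u}\bar c(u)$, and so $\E Y_j(u)^2\le K4^{-j}s(u)$.

For $j=0$, compare both $\ell_{i,-1}(u)$ and $\ell_{i,0}(u)$ with $\lambda_0(u|X_i^T)$. The differences are at most $\beta\sum_{y\in X\cap b(u,R)}m_i(y)$ and $\beta\nu_i(b(u,R))$, respectively. Since $\sum_iw_ip_i(u)m_i(y)=\E[C(u,y)\mid m(y)]$,
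\[
|Y_0(u)|\le\beta H^{1+N_u}\Big\{\sum_{y\in X\cap b(u,R)}\E[C(u,y)\mid m(y)]+\beta\bar c(u)\Big\}.
\]
The Cauchy-Schwarz and Jensen inequalities, together with \eqref{e:moments}, give $\E Y_0(u)^2\le Ks(u)$. By \eqref{e:orth} and Minkowski's inequality,
\[
(\E\mathcal R^2)^{1/2}\le K\sum_{j\ge0}(4j+3)^{d/2}2^{-j}\,|A|^{1/2}\eps .
\]
The series converges, and with \eqref{e:delta} this proves the upper bound.

\subsubsection*{The lower bound}

For the unit-rate Poisson process, $\mathcal R=0$. After symmetrisation, \eqref{e:var} reads
\[
\E\Delta(A)^2=\int\E g_u^2\de u+\iint\E[(g_u^v-g_u)(g_v^u-g_v)]\de u\de v .
\]
For $h\equiv1$ this equals $E_1:=\int_A\Var W(u)\de u$. For $h(u;\x)=N_u(\x)$, denote its value by $E_2$. In this case $g_u=\sum_{y\in X}f(u,y)$, where
\[
f(u,v)=\1_A(u)\1\{|u-v|\le R\}\{W(u)-1-C(u,v)\}.
\]
Given $m(u)$, the variance of this Poisson sum is $\int\E[f(u,v)^2\mid m(u)]\de v$. Also $g_u^v-g_u=f(u,v)$. Hence
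\[
E_2\ge\iint\E[f(u,v)^2+f(u,v)f(v,u)]\de u\de v=\frac12\iint\E\{f(u,v)+f(v,u)\}^2\de u\de v .
\]
For $u\in A$ and $|u-v|\le R$,
\[
C(u,v)\le|f(u,v)+f(v,u)|+|W(u)-1|+\1_A(v)|W(v)-1|.
\]
Squaring and integrating, we obtain $|A|\eps^2\le E_1+3(2E_2+2\omega E_1)\le(7+6\omega)\max\{E_1,E_2\}$.\qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{p:est}

We drop the index $n$ and write $\Delta_\theta$, $\I_\theta$ and $\bar\I_\theta$ for the values on $A$. Scalar bounds are applied coordinatewise, and $K$ may also depend on the dimension of $h_\theta$.

\subsubsection*{Dependence on the parameter}

The norm $\|\cdot\|_L$ is submultiplicative. By (C1), the bound \eqref{e:gbound} holds with $\|g_u\|_L$ on the left. The marked GNZ formula and \eqref{e:moments} then give
\[
\E\|\Delta^{(1)}(A)\|_L\le K\int_A\{\E|W(u)-1|+\bar c(u)\}\de u\le K|A|\eps .
\]
Let $M_i(u)=2H^{2+2N_u}\sum_{y\in X\cap b(u,R)}m_i(y)$. The difference between any two of
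\[
G(u;X),\qquad G(u;X_i^T),\qquad h(u;X_i^T)\lambda(u|X)
\]
has $\|\cdot\|_L$-norm at most $M_i(u)$. For the exact weight,
\[
h(u;X_i^T)\ell_i(u)-G(u;X_i^T)=\E[h(u;X_i^T)\lambda(u|X)-G(u;X_i^T)\mid X_i^T],
\]
which has norm at most $\E[M_i(u)\mid X_i^T]$. For each of the three weights we thus have $\E\|h(u;X_i^T)\ell_i(u)-G(u;X)\|_L\le2\E M_i(u)$. By \eqref{e:moments},
\begin{equation}\label{e:M}
\int_A\sum_iw_ip_i(u)\E M_i(u)\de u\le K|A|\bar\chi\le K|A|\eps .
\end{equation}
Hence the Lipschitz constant $L$ of $\theta\mapsto\Delta_\theta$ satisfies $\E L\le K|A|\eps$.

\subsubsection*{The error at the true parameter}

For the full-pattern weight, $\Delta_{\theta_0}=\delta(g)$, which is $O_P(|A|^{1/2}\eps)$ by \eqref{e:delta}. For the exact weight, Theorem~\ref{thm:uniform} gives the same order. For the constant weight,
\[
|\Delta_{\theta_0}-\delta(g)|\le\int_A\sum_iw_ip_i(u)M_i(u)\de u,
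\]
so $\Delta_{\theta_0}=O_P(|A|^{1/2}\eps+|A|\bar\chi)$ by \eqref{e:M}.

The bound \eqref{e:varbound} also holds with $\1_Ah_{\theta_0}$ in place of $g$, which gives $\E|\I_{\theta_0}|^2\le K|A|$. Taking $\theta=\theta_0$ in (C2), we get $\widehat\theta-\theta_0=O_P(|A|^{-1/2})$.

\subsubsection*{Comparison of the estimators}

On the event in (C2), we have $|\bar\I_{\widetilde\theta}|\le|\bar\I_{\widehat\theta}|=|\Delta_{\widehat\theta}|$. Therefore
\[
\kappa|A|\,|\widetilde\theta-\widehat\theta|\le|\I_{\widetilde\theta}|\le|\Delta_{\widehat\theta}|+|\Delta_{\widetilde\theta}|
\le2|\Delta_{\theta_0}|+2L|\widehat\theta-\theta_0|+L|\widetilde\theta-\widehat\theta| .
\]
Since $\eps\to0$ and $1/\kappa=O_P(1)$, we have $L\le\kappa|A|/2$ with probability tending to one. On the intersection of these two events,
\[
|\widetilde\theta-\widehat\theta|\le\frac{4\{|\Delta_{\theta_0}|+L|\widehat\theta-\theta_0|\}}{\kappa|A|}.
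\]
Here $L|\widehat\theta-\theta_0|=O_P(|A|^{1/2}\eps)$, and the three bounds on $\Delta_{\theta_0}$ give the three assertions.\qed

\end{document}
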